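\documentclass[12pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\act}{\varphi}
\newcommand{\Normal}{\mathcal N}
\newcommand{\Ball}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\esd}{esd}
\DeclareMathOperator{\Var}{Var}

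\title{Principal Curvatures of the Decision Boundary\\ of a Deep Random Network:\\ Limit Law and Exact Growth Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The curvature of the decision boundary is a basic measure of the complexity of a classifier.
In 2016, Poole, Lahiri, Raghu, Sohl-Dickstein and Ganguli found numerically that, in a random network in the chaotic phase, a subset of the principal curvatures grows exponentially with the depth.
Their work left open how large this subset is and how fast its members grow.
We answer both questions in the wide limit, for smooth activations and for Gaussian or Haar orthogonal weights.
At width $N$ and depth $L$, the curvature of rank $\theta N$ is comparable to $m(\theta)^L$ if $\theta<\theta_*$, and is of order one if $\theta>\theta_*$.
The factor $m(\theta)$ and the threshold $\theta_*$ solve explicit scalar equations.
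The threshold is positive exactly in the chaotic phase, and it is below one half for every monotone activation.
We also find the limit law of the curvatures at each depth, the exact asymptotics of the extreme curvatures, and a universal scaling limit at the edge of chaos.
The proof shows that the Hessian follows a free affine recursion through the layers, and reduces this recursion to a map of the plane.
\end{abstract}

\tableofcontents

\section{Introduction}

The decision boundary of a smooth classifier on $\R^N$ is a hypersurface, and its shape near a regular point is described by $N-1$ principal curvatures.
These numbers enter bounds on the robustness to random and adversarial perturbations \cite{FMF}.
In trained deep networks, most of them are measured to be small and a few to be large \cite{FMFS}.
It is natural to ask what depth alone does to them.

Poole et al.\ \cite[Section~6]{Poole} raised this question for random multilayer perceptrons.
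Such a network has a parameter $\chi$, the mean squared singular value of the Jacobian of one layer.
It is called \emph{ordered} if $\chi<1$, \emph{chaotic} if $\chi>1$, and \emph{at the edge of chaos} if $\chi=1$.
For the image of a curve under the network, \cite{Poole} gives a mean-field theory.
For the decision boundary, it reports a numerical experiment: in the chaotic phase, a subset of the principal curvatures grows exponentially with the depth.
This experiment supports the claim that deep networks can flatten highly curved boundaries.
To our knowledge, neither the size of the subset nor its growth rates have been determined.

The curvatures are read off from the Hessian of the output with respect to the input.
If $H_\ell$ denotes the Hessian with respect to the $\ell$-th hidden layer, then
\begin{equation}\label{eq:intro}
 H_{\ell-1}=W_\ell^\top\,(D_\ell H_\ell D_\ell+B_\ell)\,W_\ell .
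\end{equation}
Here $W_\ell$ is the weight matrix, $D_\ell$ is the Jacobian of the activation, and the diagonal matrix $B_\ell$ contains the second derivative of the activation times the backpropagated gradient.
There are two difficulties.
The matrices in \eqref{eq:intro} depend on each other through both the forward and the backward pass.
Moreover, $H_0$ is a sum of indefinite terms whose eigenvalues spread over exponentially separated scales.
Its low moments see only the top of the spectrum, and a lower bound on any other eigenvalue must rule out cancellation.

\subsection{Main Results}

Consider a network of width $N$ and depth $L$, with activation $\act$ and weight scale $\sigma$.
Let $h$ be a Gaussian variable with the stationary variance of the preactivations, so that $\chi=\sigma^2\E\act'(h)^2$.
Put $\iota=0$ for orthogonal weights and $\iota=1$ for Gaussian weights.
We measure curvature in units in which the sphere of radius $\sqrt N$ has curvature one.
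As in the mean-field theory, $N$ tends to infinity before $L$ does.

Firstly, the empirical distribution of the principal curvatures converges to a deterministic law $\mu_L$ (Theorem~\ref{thm:law}).
The convergence is uniform over all points within distance $o(\sqrt N)$ of a given input, and the decision boundary does pass through this region.

Secondly, we solve the problem above (Theorem~\ref{thm:growth}).
For $0\le\theta<1$, define $m(\theta)>0$ by
\begin{equation}\label{eq:m}
 \E\left[\frac{\sigma^2\act'(h)^2}{(1-\theta)^{1-\iota}\sqrt\chi\,m(\theta)+\theta\,\sigma^2\act'(h)^2}\right]=1 .
\end{equation}
This function decreases strictly from $m(0)=\sqrt\chi$. Set
\begin{equation}\label{eq:thetastar}
 \theta_*=\sup\big(\{0\}\cup\{\theta\in[0,1): m(\theta)>1\}\big).
\end{equation}
For $\theta\in(0,1)$ different from $\theta_*$, the $\lceil\theta N\rceil$-th largest absolute curvature equals
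\[
 \max\{1,m(\theta)\}^L
\]
up to a factor that is bounded uniformly in $L$.
Thus the growing subset has proportion $\theta_*$, and it carries a continuum of growth rates.
For monotone activations in the chaotic phase, we show that $\theta_*\le 1/(2\sqrt\chi)$ (Corollary~\ref{cor:monotone}).

Thirdly, at the edge of chaos, a proportion of order $1/L$ of the curvatures has size of order $L$.
Their rescaled distribution has an explicit limit which depends neither on the activation nor on the choice between the two ensembles (Theorem~\ref{thm:edge}).

Lastly, for fixed $k$, the $k$-th largest curvature is asymptotic to
\[
 \frac{\sup|\act''|}{\E\act'(h)^2}\,\max\{\chi^{1/2},\chi^{L/2}\}\,\sqrt{2\log N}
\]
and the $k$-th smallest is asymptotic to its negative (Theorem~\ref{thm:extreme}).

\subsection{Related Works}

The spectrum of the input-output Jacobian was computed by free probability in \cite{PSG}.
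The computation was justified in \cite{Pastur,Yang} for Gaussian weights, and by Collins and Hayase \cite{CH} for orthogonal weights.
Lemma~\ref{lem:inv} uses the technique of \cite{CH}, which multiplies a weight matrix by a rotation fixing a hidden vector and then discards the fixed direction.
Here the rotation has to fix the gradient as well.
For Gaussian weights and a fixed input, the freeness behind Theorem~\ref{thm:law} can also be obtained from the general principle of \cite{Yang}.
The Hessian studied in \cite{PB} is taken with respect to the parameters and is a different matrix.

It is known that the decision boundary of a random network passes close to a given input \cite{BCGT,MW}; we include the short argument that we need.
For a fixed input dimension and infinite width, the volume of the boundary is studied in \cite{DMSV}.
The splitting of the curvatures into a growing and a bounded part requires an input dimension comparable to the width (see Corollary~\ref{cor:slice}).

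In the wide limit, \eqref{eq:intro} becomes a free affine recursion.
Fixed points of such recursions are the free perpetuities of Belinschi, Ko\l{}odziejek and Szpojankowski \cite{BKS}, which is the closest work in free probability.
They treat the subcritical and critical cases, corresponding to $\chi\le1$, and obtain existence, subordination, and power-law tails.
We claim no novelty for the convergence of $\mu_L$ in those cases, nor for the subordination in Lemma~\ref{lem:sub}, which we prove in the required form by the method of Pastur and Vasilchuk \cite{PV}.
Our main theorem concerns the supercritical case $\chi>1$, in which part of the mass escapes to infinity.
Without the additive term, growth rates of free products are given by the $S$-transform \cite{Kargin,Tucci,HM}, and $\sqrt\chi\,m(\theta)$ is that rate for the squared singular values of the Jacobian.

\subsection{Organization of the Paper}

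Section~\ref{sec:prelim} fixes the model and defines the limit laws.
Section~\ref{sec:keys} collects the key lemmas, among them the invariance of the Hessian and the reduction to a planar map.
The four theorems are stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:appl} applies them to monotone activations and to inputs of lower dimension.
Section~\ref{sec:disc} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting of the Network}

For an input $x^0\in\R^N$, set
\[
 h^\ell=W_\ell x^{\ell-1}+\tau^\ell,\qquad x^\ell=\act(h^\ell)\quad(1\le\ell\le L),\qquad f(x^0)=\ip{a}{x^L},
\]
where $\act$ acts on each entry. The decision boundary is $\{f=0\}$.
We make the following assumptions on the activation.
\begin{enumerate}[label=(a\arabic*)]
\item $\act$ is of class $C^3$, and $\act',\act'',\act'''$ are bounded.
\item $\act''\neq0$ almost everywhere.
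\end{enumerate}
Since $\act''$ vanishes almost everywhere on each level set of $\act'$, it follows that $\act'\ne0$ almost everywhere and that $(\act')^2$ is not constant.

\begin{example}
The hyperbolic tangent, the error function, the logistic function, softplus, GELU, SiLU and the sine satisfy (a1) and (a2).
\end{example}

The assumptions on the distributions are as follows. Fix $\sigma>0$ and $\sigma_b\ge0$.
\begin{enumerate}[label=(d\arabic*)]
\item Either each $W_\ell/\sigma$ is a Haar orthogonal $N\times N$ matrix ($\iota=0$), or each $W_\ell$ has independent $\Normal(0,\sigma^2/N)$ entries ($\iota=1$).
\item $\tau^\ell\sim\Normal(0,\sigma_b^2I)$ and $a\sim\Normal(0,I)$. All weights, all biases and $a$ are independent.
\item There is $q>0$ such that $q=\sigma^2\E\act(h)^2+\sigma_b^2$ for $h\sim\Normal(0,q)$. We fix a deterministic \emph{base point} $x\in\R^N$ with $|x|^2/N\to\E\act(h)^2$.
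\end{enumerate}
Condition (d3) places the input at a fixed point of the length map of \cite{Poole}.
With $Z\sim\Normal(0,1)$ independent of $h$, write
\begin{equation}\label{eq:db}
 \alpha=\E\act'(h)^2,\quad \chi=\sigma^2\alpha,\quad
 d=\frac{\act'(h)}{\sqrt\alpha},\quad b=\frac{\act''(h)Z}{\alpha},\quad \beta=\E b^2 .
\end{equation}
Thus $d$ is bounded, $\E d^2=1$, and $d,b\neq0$ almost surely.

Let $f_\ell$ be the part of the network that maps $x^\ell$ to the output, and let $g^\ell$ and $H_\ell$ be its gradient and Hessian at $x^\ell$.
Put $D_\ell=\diag(\act'(h^\ell_i))_i$ and $B_\ell=\diag(\act''(h_i^\ell)g_i^\ell)_i$.
Then $g^L=a$, $H_L=0$, and
\begin{equation}\label{eq:back}
 g^{\ell-1}=W_\ell^\top D_\ell g^\ell,\qquad H_{\ell-1}=W_\ell^\top(D_\ell H_\ell D_\ell+B_\ell)W_\ell .
\end{equation}
These objects are evaluated at the input $x$, unless another input $x'$ is displayed.

\begin{defn}
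Suppose that $g^0(x')\neq0$.
The \emph{principal curvatures} $\kappa_1(x')\ge\dots\ge\kappa_{N-1}(x')$ of the level set of $f$ through $x'$ are the eigenvalues of the quadratic form $\sqrt N\,H_0(x')/|g^0(x')|$ on the tangent space $g^0(x')^\perp$.
\end{defn}

Apart from the factor $\sqrt N$, this is the definition in \cite{Poole}.

\subsection{Basic Notations}

\paragraph{Linear Algebra}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm of a vector or a function, and $\Ball(r)=\{x':|x'-x|\le r\}$.
For matrices, $\|\cdot\|$ is the operator norm, $\tr=N^{-1}\Tr$, and $\|A\|_p=(\tr|A|^p)^{1/p}$.
The empirical spectral distribution of a symmetric matrix is $\esd A$.
The L\'evy distance between $\esd A$ and $\esd A'$ is at most $\rank(A-A')/N$, and their Wasserstein distance of order $p\in\{1,2\}$ is at most $\|A-A'\|_p$; see \cite[Appendix~A]{BS} and \cite{Bhatia}.

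\paragraph{Limits}
Random quantities converge in probability as $N\to\infty$, and measures converge weakly unless stated otherwise.
We use without comment that $\max_\ell\|W_\ell\|\le3\sigma$ with probability tending to one.
The positive constants $c,C$ may change from line to line, and $u\asymp v$ means $c\le u/v\le C$.

\paragraph{Smoothed Tails}
For a symmetric probability measure $\mu$ and $y>0$, put
\[
 F_\mu(y)=\int\frac{t^2}{t^2+y^2}\,\mu(dt).
\]
This function determines the Stieltjes transform on the imaginary axis, and hence $\mu$.
If $\mu(\{0\})=0$, it is a decreasing bijection from $(0,\infty)$ to $(0,1)$, and we denote its inverse by $Y_\mu$.

\subsection{Haar Conjugation and the Limit Laws}

Let $\mu$ be a probability measure on $\R$, and let $(\mathsf d,\mathsf b)$ be a pair of real random variables.
We call $(\mu,\mathsf d,\mathsf b)$ \emph{admissible} if $\mu$ is symmetric, $(\mathsf d,\mathsf b)$ and $(\mathsf d,-\mathsf b)$ have the same law, $\mathsf d$ is bounded with $\E\mathsf d^2>0$, and $\mu$ and $\mathsf b$ have finite second moments.

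\begin{prop}\label{prop:psi}
For an admissible triple, there is a symmetric probability measure $\Psi_{\mathsf d,\mathsf b}(\mu)$ with the following property.
Let $K$ be symmetric and $D,B$ diagonal random matrices such that $\esd K\to\mu$ and the empirical law of $(D_{ii},B_{ii})_i$ tends to the law of $(\mathsf d,\mathsf b)$.
If $O$ is Haar orthogonal and independent of $(K,D,B)$, then
\[
 \esd(DO^\top KOD+B)\to\Psi_{\mathsf d,\mathsf b}(\mu).
\]
The second moment of $\Psi_{\mathsf d,\mathsf b}(\mu)$ is $(\E\mathsf d^2)^2\int t^2\mu(dt)+\E\mathsf b^2$.
\end{prop}

\begin{proof}
By conditioning and passing to subsequences, we may take $K,D,B$ deterministic.
If their norms are bounded, then $O^\top KO$ and $(D,B)$ are asymptotically free \cite[Theorem~5.2]{CS}.
The limit is then the law of $\mathsf dk\mathsf d+\mathsf b$, where $k$ has law $\mu$ and is free from $(\mathsf d,\mathsf b)$.
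It is symmetric, and its second moment is as stated because $k$ is centered.

In general, clip the eigenvalues of the three matrices to $[-M,M]$.
This changes $DO^\top KOD+B$ by a matrix of rank at most $(\delta_M+o(1))N$, where $\delta_M\to0$ as $M\to\infty$.
Hence the limits of the clipped models converge as $M\to\infty$, and their limit has the required property.
The inequality for $\|\cdot\|_2$, applied to two clipped models, shows that they also converge in the Wasserstein distance of order two.
\end{proof}

\begin{defn}\label{def:mu}
Let $w\in[0,2]$ be such that $w^2$ has the Marchenko--Pastur law of ratio one.
Put $\mu_0=\delta_0$ and $\nu_n=\Psi_{d,b}(\mu_n)$, with $(d,b)$ as in \eqref{eq:db}.
Let $\mu_{n+1}$ be the image under $t\mapsto\sqrt\chi\,t$ of $\nu_n$ if $\iota=0$, and of $\Psi_{w,0}(\nu_n)$ if $\iota=1$.
We write $F_n=F_{\mu_n}$.
\end{defn}

By Proposition~\ref{prop:psi}, each $\mu_n$ is symmetric and
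\begin{equation}\label{eq:second}
 \int t^2\mu_n(dt)=\beta(\chi+\chi^2+\dots+\chi^n).
\end{equation}

\subsection{The Growth Factor}

The function $\Theta(s)=\E[sd^2/(1+sd^2)]$ is a smooth bijection from $[0,\infty)$ to $[0,1)$, with $\Theta'>0$ and $\Theta'(0)=1$.
Define $m_0$ on $[0,1)$ by
\begin{equation}\label{eq:m0}
 m_0(\Theta(s))=\frac{\E[d^2/(1+sd^2)]}{\E[1/(1+sd^2)]}.
\end{equation}

\begin{lemma}\label{lem:m}
The unique positive solution of \eqref{eq:m} is $m(\theta)=\sqrt\chi\,(1-\theta)^\iota m_0(\theta)$.
It is smooth on $[0,1)$ with $m'<0$.
Moreover, $m(0)=\sqrt\chi$ and $m'(0)=-c_0\sqrt\chi$, where $c_0=\Var(d^2)+\iota>0$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:m} is strictly decreasing in $m(\theta)$.
For the proposed value it equals $\E[d^2/((1-\theta)m_0(\theta)+\theta d^2)]$.
This is $1$ at $\theta=0$.
If $\theta=\Theta(s)>0$, then $(1-\theta)m_0(\theta)=\theta/s$, so it equals $\Theta(s)/\theta=1$.
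The right side of \eqref{eq:m0} is the mean of $d^2$ under the weight $1/(1+sd^2)$.
Its derivative in $s$ is minus the covariance of $d^2$ and $d^2/(1+sd^2)$ under that weight.
This derivative is negative, and it equals $-\Var(d^2)$ at $s=0$.
\end{proof}

In particular, $\theta_*>0$ if and only if $\chi>1$.

\section{Keys to the Curvature Spectrum}\label{sec:keys}

We first separate the Hessian from the diagonal matrices in \eqref{eq:back}.
We then turn the recursion for $\mu_n$ into a map of the plane.
The last subsection is needed only for the extreme curvatures.

\subsection{Invariance of the Gradient and the Hessian}

Let $\mathcal F_\ell$ be the $\sigma$-algebra generated by the weights and biases of the first $\ell$ layers.
We enlarge the probability space whenever we need further independent variables.

\begin{lemma}\label{lem:inv}
Fix $0\le\ell\le L$ and condition on $\mathcal F_\ell$.
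\begin{enumerate}[label=(\roman*)]
\item If $U$ is a fixed orthogonal matrix with $Ux^\ell=x^\ell$, then $(U^\top g^\ell,U^\top H_\ell U)$ has the law of $(g^\ell,H_\ell)$.
\item Let $O$ be Haar orthogonal and independent of the network. There is a symmetric random matrix $A$ of rank at most $4$ such that $(g^\ell,O^\top H_\ell O+A)$ has the law of $(g^\ell,H_\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=g^\ell$ and $H=H_\ell$.
The function $f_\ell$ is independent of $\mathcal F_\ell$.
It has the same law as $f_\ell\circ U$, by the right invariance of $W_{\ell+1}$, or by the invariance of $a$ if $\ell=L$.
Differentiating at $x^\ell$ gives (i).

Let $\mathcal G$ be the group of orthogonal matrices that fix $x^\ell$, and $\mathcal G_g$ the subgroup that also fixes $g$.
Let $E$ be the span of $x^\ell$ and $g$.
Choose a product $T$ of at most two reflections, measurably in $E$ and $O|_E$, such that $V=TO$ is the identity on $E$.
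Multiplying $O$ on the right by an element of $\mathcal G_g$ does not change $T$.
Hence, given the network, $V$ is Haar distributed on $\mathcal G_g$.
Since $\rank(V-O)\le2$, the matrix $A=V^\top HV-O^\top HO$ has rank at most $4$.

By (i) and the identity $U^\top\mathcal G_gU=\mathcal G_{U^\top g}$, the laws of $(g,H)$ and of $(g,V^\top HV)$ are both invariant under $\mathcal G$.
To compare them, it therefore suffices to use test functions that have been averaged over $\mathcal G$.
Such a function takes the same value at $(g,H)$ and at $(g,V^\top HV)=(V^\top g,V^\top HV)$.
This proves (ii).
\end{proof}

For Gaussian weights we also use the usual conditioning device.
Let $P$ be the projection onto $(x^{\ell-1})^\perp$, let $W'$ be an independent copy of $W_\ell$, and set
\begin{equation}\label{eq:tildeW}
 \widetilde W_\ell=W_\ell P+W'(I-P).
\end{equation}
Then $\widetilde W_\ell$ has the law of $W_\ell$, is independent of $(\mathcal F_{\ell-1},h^\ell,f_\ell)$, and differs from $W_\ell$ by a matrix of rank at most one.
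Note that $D_\ell,g^\ell,B_\ell,H_\ell$ are functions of $(h^\ell,f_\ell)$.

\begin{lemma}\label{lem:grad}
Put $\gamma_\ell=\chi^{(L-\ell)/2}$.
For $0\le\ell\le L$, there is a standard Gaussian vector $\zeta^\ell$, independent of $\mathcal F_\ell$, such that
\begin{equation}\label{eq:grad}
 g^\ell=(\gamma_\ell+o_P(1))\,\zeta^\ell+r^\ell,\qquad |r^\ell|=O_P(1).
\end{equation}
For $\ell\ge1$, the empirical law of $(h_i^\ell,g_i^\ell/\gamma_\ell)_i$ tends to the law of $(h,Z)$, together with its second moments.
\end{lemma}

\begin{proof}
Suppose that $|x^{\ell-1}|^2/N\to\E\act(h)^2$.
Given $\mathcal F_{\ell-1}$, the vector $h^\ell$ is rotation invariant, and $|h^\ell|^2/N\to q$.
Thus $h^\ell$ is within $o_P(\sqrt N)$ of a $\Normal(0,qI)$ vector, and $|x^\ell|^2/N\to\E\act(h)^2$.
By induction this holds in every layer.
The last assertion for a given $\ell$ now follows from \eqref{eq:grad} and the law of large numbers.

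We prove \eqref{eq:grad} by descending induction, the case $\ell=L$ being trivial.
We have $g^{\ell-1}=J^\top a$, where $J=\partial x^L/\partial x^{\ell-1}$ has bounded norm and $(J,x^{\ell-1})$ is independent of $a$.
So the component of $g^{\ell-1}$ along $x^{\ell-1}$ has length $O_P(1)$.
By Lemma~\ref{lem:inv}(i), the direction of the remaining component $Pg^{\ell-1}$ is uniform in $(x^{\ell-1})^\perp$ given $\mathcal F_{\ell-1}$.
We may realize it as the direction of $P\zeta^{\ell-1}$.
It remains to show that $|Pg^{\ell-1}|^2/N\to\gamma_{\ell-1}^2$.
By induction, $u=D_\ell g^\ell$ satisfies $|u|^2/N\to\alpha\gamma_\ell^2$.
If $\iota=0$, then $|g^{\ell-1}|=\sigma|u|$.
If $\iota=1$, then $|Pg^{\ell-1}|=|P\widetilde W_\ell^\top u|=(\sigma+o_P(1))|u|$.
Since $\sigma^2\alpha\gamma_\ell^2=\gamma_{\ell-1}^2$, the claim follows.
\end{proof}

\subsection{Subordination on the Imaginary Axis}

\begin{lemma}\label{lem:sub}
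Let $(\mu,\mathsf d,\mathsf b)$ be admissible, let $\nu=\Psi_{\mathsf d,\mathsf b}(\mu)$, and let $v>0$.
There is $y>0$ such that, with
\[
 \theta=F_\mu(y),\qquad S=\frac{\theta y}{1-\theta},\qquad p=v+S\mathsf d^2,
\]
we have
\begin{equation}\label{eq:sub}
 \frac{1-\theta}{y}=\E\frac{\mathsf d^2p}{p^2+\mathsf b^2},\qquad
 1-F_\nu(v)=\E\frac{vp}{p^2+\mathsf b^2}.
\end{equation}
\end{lemma}

\begin{proof}
For even $N$, choose deterministic diagonal matrices $K,D,B$ as in Proposition~\ref{prop:psi}, with $\|K\|\le N^{1/4}$ and with $\|D\|,\|K\|_2,\|B\|_2$ bounded.
We also require that $-K$ is a permutation of $K$ and that $(D,-B)$ is a permutation of $(D,B)$.
Almost every realization of $N/2$ clipped independent samples, together with their reflections, gives such a choice.
Put
\[
 M=O^\top KO,\quad X=DMD+B,\quad R=(iv-X)^{-1},\quad \Gamma=DRD,\quad \widehat\Gamma=O\Gamma O^\top .
\]
Since $K$ is diagonal, we may take $O$ Haar on the special orthogonal group without changing the law of $M$.

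Replacing $(K,B)$ by $(-K,-B)$ turns $\Gamma$ into $-\overline\Gamma$ and preserves the law of $(\tr\Gamma,\tr\Gamma M)$.
Hence
\[
 \E\tr\Gamma=-iG,\qquad \E\tr\Gamma M=-\theta
\]
with real numbers $G,\theta$, which depend on $N$ and are bounded.
Furthermore $G=\E\tr[D^2v(v^2+X^2)^{-1}]\ge c$, by Jensen's inequality and $\E\tr D^2X^2\le C$.
We pass to a subsequence along which $G$ and $\theta$ converge.

Let $A$ be antisymmetric.
Differentiate $\E[DR]$ along $O\mapsto Oe^{tA}$, and $\E\widehat\Gamma$ along $O\mapsto e^{tA}O$.
By Haar invariance,
\[
 \E[\Gamma(MA-AM)DR]=0,\qquad
 \E[(I+\widehat\Gamma K)A\widehat\Gamma-\widehat\Gamma A(I+K\widehat\Gamma)]=0 .
\]
Take $A=A_{jk}=e_je_k^\top-e_ke_j^\top$, multiply on the left by $e_ke_j^\top/N$, and sum over $j,k$.
Since $\sum_{j,k}e_ke_j^\top PA_{jk}Q=(\Tr P)Q-P^\top Q$ for all matrices $P,Q$, we obtain
\begin{align*}
 \E[(\tr\Gamma M)DR-(\tr\Gamma)MDR]&=o(1),\\
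 \E[(1+\tr\Gamma M)\widehat\Gamma-(\tr\Gamma)(I+K\widehat\Gamma)]&=o(1)
\end{align*}
in operator norm.
The two traces are Lipschitz functions of $O$ in the Hilbert--Schmidt norm, with constant $C(1+\|K\|)^2/\sqrt N\le C$.
Their variances are therefore $O(1/N)$, by concentration on the special orthogonal group \cite[Chapter~5]{Meckes}.
The matrices that they multiply have norm $O(N^{1/4})$, so we may replace the traces by their means:
\begin{equation}\label{eq:ward}
 iG\,\E[MDR]=\theta\,D\,\E R+o(1),\qquad (1-\theta+iGK)\,\E\widehat\Gamma=-iG\,I+o(1).
\end{equation}

Put $u_j=\E\widehat\Gamma_{jj}$. These numbers are bounded and their average is $-iG$.
Multiply the $j$-th diagonal entry of the second equation by $\overline{u_j}$, take real parts, and average.
This gives $(1-\theta)N^{-1}\sum_j|u_j|^2=G^2+o(1)$, so that $1-\theta\ge c$.
Thus $u_j=-iG/(1-\theta+iGK_{jj})+o(1)$ uniformly in $j$.
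From now on $G$ and $\theta$ denote the limits.
Averaging over $j$ and using the symmetry of $\mu$, we get
\[
 1=\int\frac{1-\theta}{(1-\theta)^2+G^2t^2}\,\mu(dt).
\]
With $y=(1-\theta)/G$, this says that $\theta=F_\mu(y)$.
In particular, $S=\theta/G\ge0$.

Lastly, $(iv-B)\E R-D\,\E[MDR]=I$.
By the first equation in \eqref{eq:ward},
\[
 \E R=\big(i(v+SD^2)-B\big)^{-1}+o(1).
\]
The imaginary parts of $\tr(D^2\E R)$ and of $v\tr\E R$ give \eqref{eq:sub}.
\end{proof}

If $\mathsf b=0$, then multiplying the first equation of \eqref{eq:sub} by $S$ shows that
\begin{equation}\label{eq:bzero}
 F_\nu(v)=\theta=\E\frac{S\mathsf d^2}{v+S\mathsf d^2}.
\end{equation}
For $\mathsf d=w$, the Marchenko--Pastur equation says that $u=\E(1+sw^2)^{-1}$ satisfies $u(1+su)=1$.
Taking $s=S/v$ and $u=1-\theta$ gives $S/v=\theta/(1-\theta)^2$.
Therefore, for $\mu\ne\delta_0$,
\begin{equation}\label{eq:MP}
 F_{\Psi_{w,0}(\mu)}(v)=\theta\quad\Longrightarrow\quad F_\mu\big(v/(1-\theta)\big)=\theta .
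\end{equation}

\subsection{Reduction to a Planar Map}

Let $\mathcal C_n=\{(y,F_n(y)):y>0\}$ be the graph of $F_n$.
The next lemma is what rules out cancellation.
In one layer, the additive term changes the logarithmic growth of $y$ by at most a constant times the increment of $\theta$, and these increments sum to less than one.

\begin{lemma}\label{lem:map}
There is a map $\mathcal T$ on $\bigcup_{n\ge1}\mathcal C_n$ such that $\mathcal T(\mathcal C_n)\subset\mathcal C_{n-1}$ for every $n\ge1$.
Write $(y,\theta)=\mathcal T(y',\theta')$ and $\Delta=\theta'-\theta$.
For each $\bar\theta<1$ there is $C$, independent of $n$, such that $\theta'\le\bar\theta$ implies
\begin{equation}\label{eq:AB}
 C^{-1}\le\Delta\,y'^2\le C,\qquad \Big|\log\frac{y'}{y}-\log m(\theta')\Big|\le C\Delta .
\end{equation}
Moreover, $\Delta\,y'^2\to\chi\beta$ as $\theta'\to0$ and $y'\to\infty$, uniformly in $n$.
\end{lemma}

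\begin{proof}
Let $(y',\theta')\in\mathcal C_n$ and put $v=y'/(\sqrt\chi\,(1-\theta')^\iota)$.
By Definition~\ref{def:mu} and \eqref{eq:MP}, $F_{\nu_{n-1}}(v)=\theta'$.
Lemma~\ref{lem:sub} provides a point $(y,\theta)\in\mathcal C_{n-1}$.
Put $s=S/v$ and $\rho=p^2/(p^2+b^2)$, so that $p=v(1+sd^2)$.
Then \eqref{eq:sub} gives
\begin{equation}\label{eq:three}
 \frac{(1-\theta)v}{y}=\E\frac{\rho\,d^2}{1+sd^2},\qquad
 \theta=\E\frac{\rho\,sd^2}{1+sd^2},\qquad
 1-\theta'=\E\frac{\rho}{1+sd^2}.
\end{equation}

We claim that $(y',\theta')$ determines $(y,\theta)$ without reference to $n$.
Given $h$, the variable $b$ is a centered Gaussian, so
\[
 \E\Big[\frac{p}{p^2+b^2}\,\Big|\,h\Big]=\int_0^\infty\exp\Big(-pt-\frac{\act''(h)^2t^2}{2\alpha^2}\Big)\,dt .
\]
Hence $\E[vp/(p^2+b^2)]$ is strictly decreasing in $s$, and the third equation of \eqref{eq:three} determines $s$.
The other two then determine $\theta$ and $y$. This defines $\mathcal T$.

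Put $\tilde\theta=\Theta(s)$. Since $0<\rho\le1$, the last two equations of \eqref{eq:three} give
\begin{equation}\label{eq:Delta}
 \theta\le\tilde\theta\le\theta',\qquad \Delta=\E[1-\rho]=\E\frac{b^2}{p^2+b^2}.
\end{equation}
Let $\theta'\le\bar\theta$. Then $s\le C$, so $v\le p\le Cv$, and also $v\asymp y'$.
We have $1-\bar\theta\le\E\rho\le\E[C^2v^2/(C^2v^2+b^2)]$.
As $b\ne0$ almost surely, this forces $v\ge c$.
Now \eqref{eq:Delta} gives $\Delta\asymp v^{-2}$, which is the first estimate in \eqref{eq:AB}.
If $\theta'\to0$ and $y'\to\infty$, then $s\to0$ and $v^2\Delta\to\beta$ by dominated convergence.
This is the last assertion.

By \eqref{eq:m0} and the first equation of \eqref{eq:three},
\[
 \frac{y'}{y}=\sqrt\chi\,(1-\theta')^\iota\,m_0(\tilde\theta)\,\frac{1-\tilde\theta}{1-\theta}\,r,
 \qquad r=\frac{\E[\rho\,d^2/(1+sd^2)]}{\E[d^2/(1+sd^2)]}.
\]
Since $d$ and $s$ are bounded, $0\le1-r\le C\Delta$.
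Since $p\ge c$, also $r\ge c$.
Thus $|\log r|\le C\Delta$.
The functions $\log m_0(t)$ and $\log(1-t)$ are Lipschitz on $[0,\bar\theta]$, so the second estimate follows from \eqref{eq:Delta}.
\end{proof}

By \eqref{eq:AB}, the inequality $F_n(y)\le\bar\theta$ implies $y\ge c$ when $n\ge1$.
Hence $\mu_n(\{0\})=0$, and $Y_n=Y_{\mu_n}$ is defined on $(0,1)$.
For $0<\theta\le\bar\theta$, we call
\[
 (y_n,\theta_n)=\mathcal T^{L-n}(Y_L(\theta),\theta),\qquad 0\le n\le L,
\]
the \emph{orbit ending at $\theta$}.
It satisfies $0=\theta_0<\theta_1<\dots<\theta_L=\theta$.
Summing \eqref{eq:AB}, we obtain, with constants that depend on $\bar\theta$ but not on $L$,
\begin{equation}\label{eq:orbit}
 \theta_n-\theta_{n-1}\asymp y_n^{-2},\qquad
 \frac{y_n}{y_j}=e^{O(\theta)}\prod_{i=j+1}^n m(\theta_i)\quad(j\le n).
\end{equation}

\subsection{From Smoothed Tails to Tails}

\begin{lemma}\label{lem:tauber}
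Let $(\pi_L)_{L\ge1}$ be symmetric probability measures without an atom at $0$, and let $0<\theta<1$.
Suppose that $Y_{\pi_L}(\vartheta)\asymp e^{L\psi(\vartheta)}$ uniformly in $L$ and in $\vartheta\in[\theta-\delta,\theta+\delta]$, for some $\delta>0$.
Assume that either $\psi=0$, or $\psi$ is $C^1$ with $\psi'<0$.
Then there is $C$ such that, for all $L$,
\[
 \pi_L\big(|t|\ge Ce^{L\psi(\theta)}\big)<\theta<\pi_L\big(|t|>C^{-1}e^{L\psi(\theta)}\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat large $L$. Write $F=F_{\pi_L}$.
For $M\ge1$ we have
\[
 \pi_L(|t|\ge My)\le(1+M^{-2})F(y),\qquad \pi_L(|t|>y/M)\ge F(y)-M^{-2}.
\]
Taking $y=Y_{\pi_L}(\theta\mp\delta)$ and $M$ large settles the case $\psi=0$.

Let $\psi'<0$ and $u_0=L\psi(\theta)$.
For a small $c_1>0$ and $|u-u_0|\le3c_1L$, the hypothesis gives $F(e^u)=\psi^{-1}(u/L)+O(1/L)$.
The integrand of $F(e^u)-F(e^{u+1})$ is nonnegative, and it is bounded below by a positive absolute constant where $u\le\log|t|\le u+1$.
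Hence
\[
 \pi_L(u\le\log|t|\le u+1)\le C/L\qquad(|u-u_0|\le2c_1L).
\]
The indicator of $\{|t|>e^u\}$ differs from $t^2/(t^2+e^{2u})$ by at most $e^{-2|u-\log|t||}$.
Summing over unit intervals of $\log|t|$, we get
\[
 \pi_L(|t|>e^u)=\psi^{-1}(u/L)+O(1/L)\qquad(|u-u_0|\le c_1L).
\]
Take $u=u_0\pm M$ with a large constant $M$.
\end{proof}

\subsection{Sparse Combinations of Rows of the Jacobians}

Let $J_\ell=\partial h^\ell/\partial x^0=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_1W_1$.
For $\xi=(\xi_1,\dots,\xi_L)\in\R^{LN}$, define
\begin{equation}\label{eq:z}
 z_L(x')=0,\qquad z_{\ell-1}(x')=W_\ell^\top\big(\xi_\ell+D_\ell(x')z_\ell(x')\big).
\end{equation}
Then $z_0(x')=\sum_\ell J_\ell(x')^\top\xi_\ell$.

\begin{lemma}\label{lem:sparse}
Fix $L$ and $R,\epsilon>0$.
Uniformly over $x'\in\Ball(R)$ and over unit vectors $\xi$ with at most $N^{1-\epsilon}$ nonzero entries,
\[
 \max_\ell\|z_\ell(x')\|_\infty\to0,\qquad
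 |z_0(x')|^2-\sum_{\ell=1}^L\sigma^2\chi^{\ell-1}|\xi_\ell|^2\to0 .
\]
\end{lemma}

\begin{proof}
First let $x'=x$.
Condition on all biases and on all vectors $p^\ell=W_\ell x^{\ell-1}$.
Each $p^\ell$ is rotation invariant, so by the proof of Lemma~\ref{lem:grad} we may assume that
\[
 \tr D_\ell^2\to\alpha,\qquad |x^\ell|\asymp\sqrt N,\qquad |p^\ell|\le C\sqrt N,\qquad \|p^\ell\|_\infty\le\log N .
\]
The forward pass uses $W_\ell$ only through $p^\ell$, so the weights remain independent after conditioning.
For a fixed vector $u$,
\begin{equation}\label{eq:Wu}
 W_\ell^\top u=\frac{\ip{p^\ell}{u}}{|x^{\ell-1}|^2}\,x^{\ell-1}+r\,e,
\end{equation}
where $e$ is uniform on the unit sphere of $(x^{\ell-1})^\perp$.
If $\iota=0$, then $r^2=\sigma^2|u|^2-\ip{p^\ell}{u}^2/|x^{\ell-1}|^2$.
If $\iota=1$, then $r^2$ is $\sigma^2|u|^2/N$ times a chi-squared variable with $N-1$ degrees of freedom.

Fix $\xi$.
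Call a quantity \emph{negligible} if, for each $\delta>0$ and all large $N$, its modulus exceeds $\delta$ with conditional probability at most $e^{-c(\delta)N}$, uniformly in $\xi$.
We show by descending induction that
\[
 \|z_\ell\|_\infty,\qquad |z_\ell|^2-\sum_{j>\ell}\sigma^2\chi^{j-\ell-1}|\xi_j|^2
\]
are negligible, and that for $\ell\ge1$ so are
\[
 \ip{\xi_\ell}{D_\ell z_\ell},\qquad \ip{p^\ell}{D_\ell z_\ell}/\sqrt N,\qquad |D_\ell z_\ell|^2-\alpha|z_\ell|^2 .
\]
This is trivial for $\ell=L$.
Assume it for $\ell$, and put $u=\xi_\ell+D_\ell z_\ell$, which is conditionally independent of $W_\ell$.
Then $|u|^2-|\xi_\ell|^2-\alpha|z_\ell|^2$ is negligible.
So is $\ip{p^\ell}{u}/\sqrt N$, because $|\ip{p^\ell}{\xi_\ell}|\le N^{(1-\epsilon)/2}\log N$.
By \eqref{eq:Wu}, the length of $z_{\ell-1}-\sigma|u|e$ is negligible.
The claims for $\ell-1$ follow by concentration of $e$ on the sphere.

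We now use the net argument for restricted isometries \cite{BDDW}.
Take a $1/4$-net of the unit sphere on each possible support.
Together these nets have $e^{o(N)}$ points.
The two quantities in the lemma are a seminorm and a quadratic form in $\xi$.
Their suprema in modulus are therefore at most twice their maxima on the nets, and a union bound applies.

For $x'\in\Ball(R)$, the diagonal of $D_\ell(x')-D_\ell$ has Euclidean norm at most $CR$. Hence
\[
 |z_{\ell-1}(x')-z_{\ell-1}|\le C|z_\ell(x')-z_\ell|+CR\|z_\ell\|_\infty .
\]
By induction $|z_\ell(x')-z_\ell|\to0$ uniformly, which completes the proof.
\end{proof}

\section{Principal Curvatures of the Decision Boundary}\label{sec:main}

We begin with the limit law at a fixed depth.
The next two theorems describe its dependence on the depth, and the last one treats the extreme curvatures, which the limit law does not see.
Throughout, $r_N$ is any deterministic sequence with $0\le r_N=o(\sqrt N)$.

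\begin{thm}\label{thm:law}
Fix $L\ge1$.
With probability tending to one, $f$ has no critical point in $\Ball(r_N)$.
Uniformly in $x'\in\Ball(r_N)$,
\[
 \frac1{N-1}\sum_{i=1}^{N-1}\delta_{\kappa_i(x')}\to\mu_L
\]
in L\'evy distance, in probability.
Moreover, the distance from $x$ to the decision boundary is $O_P(1)$.
\end{thm}

\begin{proof}
We first show by descending induction that $\esd(H_\ell/\gamma_\ell)\to\mu_{L-\ell}$.
This is clear for $\ell=L$.
Put $X_\ell=(D_\ell H_\ell D_\ell+B_\ell)/(\alpha\gamma_\ell)$.
The pair $(D_\ell,B_\ell)$ is determined by $\mathcal F_\ell$ and $g^\ell$.
By Lemma~\ref{lem:inv}(ii) and the rank inequality, we may replace $H_\ell$ by $O^\top H_\ell O$ when computing the limit of $\esd X_\ell$.
Lemma~\ref{lem:grad} and Proposition~\ref{prop:psi} then give $\esd X_\ell\to\nu_{L-\ell}$.
By \eqref{eq:back},
\[
 H_{\ell-1}/\gamma_{\ell-1}=\sqrt\chi\,\sigma^{-2}\,W_\ell^\top X_\ell W_\ell .
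\]
If $\iota=0$, the induction step is complete.
If $\iota=1$, replace $W_\ell$ by the matrix $\widetilde W_\ell$ of \eqref{eq:tildeW}, at the cost of a perturbation of rank at most two.
This matrix is independent of $X_\ell$.
It can be written as $\sigma O_1\Sigma O_2$ with independent factors, where $O_1,O_2$ are Haar and $\Sigma$ is diagonal with $\esd\Sigma$ tending to the law of $w$.
Proposition~\ref{prop:psi}, applied to $\Sigma O_1^\top X_\ell O_1\Sigma$, completes the step.

Next let $x'\in\Ball(r_N)$; the following estimates are uniform in $x'$.
We have $|h^\ell(x')-h^\ell|\le Cr_N$.
For $\psi\in\{\act',\act''\}$ and $M>0$,
\[
 \sum_i\big(\psi(h_i^\ell(x'))-\psi(h_i^\ell)\big)^2(g_i^\ell)^2
 \le CM^2r_N^2+C\sum_i(g_i^\ell)^2\mathbf 1_{\{|g_i^\ell|>M\}} .
\]
By Lemma~\ref{lem:grad}, and since $M$ is arbitrary, the left side is $o_P(N)$.
Descending induction in \eqref{eq:back} gives $|g^\ell(x')-g^\ell|=o_P(\sqrt N)$, and hence $\|B_\ell(x')-B_\ell\|_2\to0$.
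Also $\|D_\ell(x')-D_\ell\|_2\to0$ and $\|H_\ell\|_2=O_P(1)$.
By H\"older's inequality,
\begin{align*}
 \|H_{\ell-1}(x')-H_{\ell-1}\|_1\le C\big(&\|H_\ell(x')-H_\ell\|_1+\|D_\ell(x')-D_\ell\|_2\|H_\ell\|_2\\
 &+\|B_\ell(x')-B_\ell\|_2\big).
\end{align*}
Thus $\|H_0(x')-H_0\|_1\to0$, while $|g^0(x')|/\sqrt N\to\gamma_0>0$.
Restriction to a hyperplane does not affect the limit, by interlacing.
This proves the first two assertions.

Lastly, take $r_N=N^{1/4}$.
With probability tending to one, the derivative of $f$ in the direction $g^0/|g^0|$ is at least $\gamma_0\sqrt N/2$ throughout $\Ball(r_N)$.
Since $f(x)=\ip{a}{x^L}=O_P(\sqrt N)$, the line through $x$ in this direction meets $\{f=0\}$ at distance $O_P(1)$.
\end{proof}

We come to the main theorem.
Let $\kappa^{(\theta)}(x')$ be the $\lceil\theta N\rceil$-th largest of the numbers $|\kappa_i(x')|$.

\begin{thm}\label{thm:growth}
Let $m$ and $\theta_*$ be given by \eqref{eq:m} and \eqref{eq:thetastar}.
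\begin{enumerate}[label=(\roman*)]
\item For each $\theta\in(0,1)\setminus\{\theta_*\}$, there is $C$ independent of $L$ with the following property. For every $L\ge1$, with probability tending to one as $N\to\infty$,
\[
 C^{-1}\le\frac{\kappa^{(\theta)}(x')}{\max\{1,m(\theta)\}^L}\le C\qquad\text{for all }x'\in\Ball(r_N).
\]
\item As $L\to\infty$, the laws $\mu_L$ converge vaguely to a measure of total mass $1-\theta_*$.
\end{enumerate}
\end{thm}

\begin{proof}
We claim that
\begin{equation}\label{eq:Y}
 Y_L(\theta)\asymp\max\{1,m(\theta)\}^L,
\end{equation}
uniformly in $L\ge1$ and in $\theta$ in any compact interval $[\theta_-,\theta_+]\subset(0,1)\setminus\{\theta_*\}$.
Consider the orbit ending at $\theta$, and use \eqref{eq:orbit} with $\bar\theta=\theta_+$.

Suppose first that $\theta_+<\theta_*$, and put $m_+=m(\theta_+)>1$.
Every factor $m(\theta_i)$ is at least $m_+$, so $y_n\ge c\,y_1m_+^{n}$.
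Hence
\[
 c\,y_1^{-2}\le\theta_1\le\theta=\sum_{n=1}^L(\theta_n-\theta_{n-1})\le Cy_1^{-2}.
\]
As $\theta_-\le\theta<1$, we get $y_1\asymp1$.
It follows that $\theta-\theta_n\le C\sum_{j>n}y_j^{-2}\le Cm_+^{-2n}$.
Thus $\sum_n|\log m(\theta_n)-\log m(\theta)|\le C$, and $y_L\asymp m(\theta)^L$.

Suppose next that $\theta_->\theta_*$.
Fix $\hat\theta\in(\theta_*,\theta_-)$, so that $m(\hat\theta)<1$.
Let $n$ be the last index with $\theta_n\le\hat\theta$.
For $j>n$ we have $y_L\le Cm(\hat\theta)^{L-j}y_j$. Hence
\[
 \theta_--\hat\theta\le\sum_{j>n}(\theta_j-\theta_{j-1})\le C\sum_{j>n}y_j^{-2}\le Cy_L^{-2}.
\]
Also $y_L^{-2}\le C(\theta_L-\theta_{L-1})\le C$, so $y_L\asymp1$.
This proves \eqref{eq:Y}.
Part (i) follows from Lemma~\ref{lem:tauber}, with $\psi=\log m$ or $\psi=0$, and Theorem~\ref{thm:law}.

For (ii), observe that $\mathcal C_n$ and $\mathcal C_{n+1}$ are disjoint.
Indeed, $\mathcal T^n$ would send a common point to a common point of $\mathcal C_0$ and $\mathcal C_1$, whereas $F_0=0<F_1$.
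As $y\to\infty$, the quantity $y^2F_n(y)$ tends to the second moment \eqref{eq:second}, which increases strictly with $n$.
By continuity, $F_n<F_{n+1}$ everywhere.
Thus $F_L$ increases to a function $F_\infty$.
Any vague limit point $\mu_\infty$ of $(\mu_L)$ is symmetric and satisfies
\[
 \int\frac{y^2}{t^2+y^2}\,\mu_\infty(dt)=1-F_\infty(y)\qquad(y>0).
\]
It is therefore unique, and its mass is $1-\lim_{y\to\infty}F_\infty(y)$.
By \eqref{eq:Y}, $Y_L(\theta)$ tends to infinity for $\theta<\theta_*$ and stays bounded for $\theta>\theta_*$.
So this limit equals $\theta_*$.
\end{proof}

At the edge of chaos no mass escapes, although the second moment \eqref{eq:second} equals $\beta L$.
The next theorem identifies the curvatures that account for it.
Recall $c_0$ from Lemma~\ref{lem:m}.

\begin{thm}\label{thm:edge}
Let $\chi=1$.
Let $\Lambda_L$ be $c_0L$ times the image of $\mu_L$ under $t\mapsto t/(L\sqrt{\beta c_0})$.
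As $L\to\infty$, the probability measures $t^2\Lambda_L(dt)$ converge weakly to $t^2\Lambda(dt)$, where $\Lambda$ is the symmetric measure on $\R\setminus\{0\}$ determined by
\[
 \int\frac{t^2}{t^2+y^2}\,\Lambda(dt)=\omega\tan\omega,\qquad y=\frac{\cos\omega}{\omega},\qquad 0<\omega<\frac\pi2 .
\]
\end{thm}

\begin{proof}
Fix $u>0$ and, for large $L$, consider the orbit ending at $u/L$.
All $\theta_i$ are $O(1/L)$, so \eqref{eq:orbit} and Lemma~\ref{lem:m} give
\[
 \log\frac{y_L}{y_n}=-c_0\sum_{i=n+1}^L\theta_i+O(1/L).
\]
In particular $y_n\asymp y_L$.
Summing the increments of $\theta_n$ gives $u/L\asymp L/y_L^2$, that is, $y_L\asymp L$.
By the last assertion of Lemma~\ref{lem:map}, $\theta_n-\theta_{n-1}=(\beta+o(1))y_n^{-2}$ uniformly in $n$.

Let $U_L$ be the piecewise linear function on $[0,1]$ with $U_L(n/L)=L\theta_n$.
Then $U_L(0)=0$, $U_L(1)=u$, and, uniformly outside the nodes,
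\[
 U_L'(t)=(\beta+o(1))\Big(\frac{L}{y_L}\Big)^2\exp\Big(-2c_0\int_t^1U_L\Big).
\]
These slopes are bounded.
By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $U_L\to U$ uniformly and $y_L/L\to\eta\in(0,\infty)$.
The limit satisfies $U'(t)=\beta\eta^{-2}\exp(-2c_0\int_t^1U)$.
Hence $U''=2c_0UU'$ and $U'=c_0U^2+U'(0)$.
Writing $U'(0)=\omega^2/c_0$ with $\omega>0$, we get $U(t)=(\omega/c_0)\tan\omega t$.
Here $\omega<\pi/2$, because $U$ is bounded on $[0,1]$.
The conditions $U(1)=u$ and $U'(1)=\beta/\eta^2$ read
\[
 \omega\tan\omega=c_0u,\qquad \eta=\sqrt{\beta c_0}\,\frac{\cos\omega}{\omega}.
\]
They determine $\eta$, so $Y_L(u/L)/L\to\eta$ along the whole sequence.

The map $u\mapsto\eta$ is a decreasing homeomorphism of $(0,\infty)$, and $F_L$ is monotone.
Inverting, we find that for $y=\cos\omega/\omega$,
\[
 \int\frac{t^2\Lambda_L(dt)}{t^2+y^2}=c_0L\,F_L\big(L\sqrt{\beta c_0}\,y\big)\to\omega\tan\omega .
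\]
By \eqref{eq:second}, the symmetric measures $t^2\Lambda_L(dt)$ have mass one, and the last display shows that they converge vaguely.
The quantity $y^2\omega\tan\omega=\sin\omega\cos\omega/\omega$ tends to $1$ as $y\to\infty$ and to $0$ as $y\to0$.
Thus the limit has mass one and no atom at $0$.
\end{proof}

The extreme curvatures have a different origin.
They are produced by single neurons that receive an unusually large gradient.

\begin{thm}\label{thm:extreme}
Fix $L,k\ge1$ and $R>0$, and put $\bar\kappa=\alpha^{-1}\|\act''\|_\infty\max\{\chi^{1/2},\chi^{L/2}\}$.
Uniformly in $x'\in\Ball(R)$, in probability,
\[
 \frac{\kappa_k(x')}{\sqrt{2\log N}}\to\bar\kappa,\qquad \frac{\kappa_{N-k}(x')}{\sqrt{2\log N}}\to-\bar\kappa .
\]
In particular, this holds at every point of the decision boundary nearest to $x$.
\end{thm}

\begin{proof}
Put $t_N=\sqrt{2\log N}$ and fix a small $\delta>0$.
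The statements below hold with probability tending to one, uniformly in $x'$, and $C$ does not depend on $\delta$.
By Lemma~\ref{lem:grad}, the independence of $\zeta^\ell$ and $h^\ell$, and Gaussian tail estimates, we have for $1\le\ell\le L$:
\begin{enumerate}[label=(\alph*)]
\item $\|g^\ell\|_\infty\le(\gamma_\ell+\delta)t_N$;
\item the sets $I_\ell=\{i:|g_i^\ell|>\delta t_N\}$ have total size at most $N^{1-\epsilon}$, for some $\epsilon=\epsilon(\delta)>0$;
\item for either sign, the number of $i$ with $\pm\act''(h_i^\ell)g_i^\ell\ge(1-\delta)\|\act''\|_\infty\gamma_\ell t_N$ tends to infinity.
\end{enumerate}

The differences $g^\ell(x')-g^\ell$ solve \eqref{eq:z} with $\xi_\ell=(D_\ell(x')-D_\ell)g^\ell$.
The diagonal of $D_\ell(x')-D_\ell$ has Euclidean norm at most $C$.
So the part of $\xi$ supported on the sets $I_\ell$ has norm at most $Ct_N$, and by Lemma~\ref{lem:sparse} it contributes $o(t_N)$ in supremum norm.
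The remaining part has norm at most $C\delta t_N$. Hence
\begin{equation}\label{eq:gstable}
 \|g^\ell(x')-g^\ell\|_\infty\le C\delta t_N .
\end{equation}

Iterating \eqref{eq:back} gives $H_0(x')=\sum_\ell J_\ell(x')^\top B_\ell(x')J_\ell(x')$.
By \eqref{eq:gstable}, deleting the entries of $B_\ell(x')$ outside $I_\ell$ changes this sum by at most $C\delta t_N$ in operator norm.
What remains is $VAV^\top$, where $V$ has the columns $J_\ell(x')^\top e_i/(\sigma\chi^{(\ell-1)/2})$ and $A$ is diagonal with entries
\[
 \sigma^2\chi^{\ell-1}\act''(h_i^\ell(x'))\,g_i^\ell(x')\qquad(1\le\ell\le L,\ i\in I_\ell).
\]
By Lemma~\ref{lem:sparse}, $\|V^\top V-I\|\to0$.
So the ordered eigenvalues of $H_0(x')$ agree with the entries of $A$, padded with zeros and ordered, up to an error $C\delta t_N$.

Observe that $\max_\ell\sigma^2\chi^{\ell-1}\gamma_\ell\|\act''\|_\infty=\gamma_0\bar\kappa$.
By (a) and \eqref{eq:gstable}, all entries of $A$ are at most $(\gamma_0\bar\kappa+C\delta)t_N$ in modulus.
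The indices in (c) belong to $I_\ell$ when $\delta$ is small, and at most $C/\delta^2$ of them satisfy $|h_i^\ell(x')-h_i^\ell|>\delta$.
Thus, for either sign, more than $k$ entries of $\pm A$ exceed $(\gamma_0\bar\kappa-C\delta)t_N$.
Divide by $|g^0(x')|/\sqrt N\to\gamma_0$, restrict to the tangent space using interlacing, and let $\delta\to0$.
The last sentence of the theorem follows from Theorem~\ref{thm:law}, since $R$ is arbitrary.
\end{proof}

\section{Application}\label{sec:appl}

\subsection{How Many Directions Can Depth Bend?}

One might expect a strongly chaotic network to bend its boundary in almost every direction.
For monotone activations the opposite is true.

\begin{cor}\label{cor:monotone}
Let $\chi>1$.
Then $0<\theta_*<1$, so that $\theta_*$ is the unique solution of $m(\theta)=1$.
If $\act$ is monotone, then
\[
 \theta_*\le\frac1{2\sqrt\chi}\quad\text{for orthogonal weights},\qquad
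 \theta_*\le\frac1{4\sqrt\chi}\quad\text{for Gaussian weights}.
\]
\end{cor}

\begin{proof}
Let $\act$ be monotone.
Gaussian integration by parts, the Cauchy--Schwarz inequality and (d3) give
\[
 \sigma\,\E|\act'(h)|=\frac{\sigma\,|\E[h\act(h)]|}{q}\le\Big(\frac{\sigma^2\E\act(h)^2}{q}\Big)^{1/2}\le1 .
\]
For $0<\theta<\theta_*$ we have $m(\theta)>1$.
The denominator in \eqref{eq:m} is then at least $2\sigma|\act'(h)|\,(\theta(1-\theta)^{1-\iota}\sqrt\chi)^{1/2}$.
It follows that
\[
 4\theta(1-\theta)^{1-\iota}\le\chi^{-1/2}<1 .
\]
For $\iota=1$, this is the claim.
For $\iota=0$, it excludes $\theta=1/2$, so $\theta_*\le1/2$ and $2\theta_*\le\chi^{-1/2}$.

If $\act$ is not monotone, the Lipschitz function $\act'$ has a zero, so $\E d^{-2}=\infty$.
Multiplying the numerator and the denominator of \eqref{eq:m0} by $s$ and letting $s\to\infty$ shows that $m(\theta)\to0$ as $\theta\to1$.
Thus $\theta_*<1$ in both cases.
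\end{proof}

For the Gaussian $\tanh$ networks of \cite{Poole}, the growing subset therefore contains less than a quarter of the principal curvatures, whatever the variances of the weights and biases.

\subsection{Inputs of Lower Dimension}

Fix $0<\lambda<1$, and let $E\subset\R^N$ be a deterministic subspace with $\dim E/N\to\lambda$.
The restriction of $f$ to $x+E$ is a network whose input is narrower than its hidden layers.
Define the principal curvatures of its level sets as before, with the same factor $\sqrt N$.

\begin{cor}\label{cor:slice}
Let $0<\theta<1$ with $\lambda\theta\neq\theta_*$.
In the sense of Theorem~\ref{thm:growth}(i), the $\lceil\theta\dim E\rceil$-th largest absolute curvature of the restricted network is comparable to $\max\{1,m(\lambda\theta)\}^L$ on $(x+E)\cap\Ball(r_N)$.
\end{cor}

\begin{proof}
Let $\Pi$ be the projection onto $E$, and let $\mathsf d$ be a Bernoulli variable of mean $\lambda$.
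By Lemma~\ref{lem:inv}(ii) with $\ell=0$ and Proposition~\ref{prop:psi}, applied in a basis in which $\Pi$ is diagonal,
\[
 \esd(\Pi H_0\Pi/\gamma_0)\to\Psi_{\mathsf d,0}(\mu_L)=(1-\lambda)\delta_0+\lambda\pi_L
\]
for a symmetric probability measure $\pi_L$.
By Lemma~\ref{lem:grad}, $|\Pi g^0|^2/N\to\lambda\gamma_0^2$.
The estimates in the proof of Theorem~\ref{thm:law} extend both limits to $\Ball(r_N)$.
So the limit law of the curvatures is $\pi_L$ dilated by $\lambda^{-1/2}$.

Let $v>0$ and $\vartheta=F_{\pi_L}(v)\in[0,1)$.
By Lemma~\ref{lem:sub} and \eqref{eq:bzero}, there is $y>0$ such that $\lambda\vartheta=F_L(y)=\lambda S/(v+S)$, where $S=\lambda\vartheta y/(1-\lambda\vartheta)$.
Thus $\vartheta>0$ and
\[
 v=\frac{\lambda(1-\vartheta)}{1-\lambda\vartheta}\,Y_L(\lambda\vartheta).
\]
This forces $\vartheta\to1$ as $v\to0$, so $\pi_L$ has no atom at $0$ and the right side is $Y_{\pi_L}(\vartheta)$.
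Now apply \eqref{eq:Y} and Lemma~\ref{lem:tauber}.
\end{proof}

The growing curvatures thus form a proportion $\min\{1,\theta_*/\lambda\}$ of the total.
Once the input dimension exceeds $\theta_*N$, their number is set by the width of the network.

\section{Discussion}\label{sec:disc}

We have shown that the subset observed in \cite{Poole} has proportion $\theta_*$, and we have found the growth rate of each of its quantiles.
The formula has a simple reading.
Write $\sqrt\chi\,m(\theta)=e^{2\mathcal L(\theta)}$, so that $\mathcal L(\theta)$ is the free Lyapunov exponent of the Jacobian at rank $\theta$ and $\mathcal L(0)=\frac12\log\chi$.
Then $\log m(\theta)=2\mathcal L(\theta)-\mathcal L(0)$.
The Hessian contains the Jacobian twice, and it is divided by a gradient that grows at the top rate.
Expansion alone therefore does not produce curvature: the exponent must exceed half of the largest one.

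Our results take the wide limit first.
The constants in Theorem~\ref{thm:growth} are uniform in the depth, but we give no bound on the width that a given depth requires, and we do not treat the single quantile $\theta=\theta_*$.
The assumption (a2) excludes piecewise linear activations, whose boundaries bend only along creases.
Lastly, the weights are random.
The splitting into many mildly curved and few strongly curved directions resembles the measurements of \cite{FMFS}, but whether it persists under training remains open.

\end{document}
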